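\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dt}{\,\mathrm{d}t}

\title{A finite weak-selection threshold for cooperation among greedy and self-confident players on every connected non-complete network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The organizer of a public goods game may keep more than a fair share, and a player may give extra weight to its own strategy when learning. Wang, Zhu and Szolnoki found the weak-selection threshold for cooperation under these two effects on square lattices. This work treats all finite connected unweighted networks with at least three players. Payoffs are averaged over groups, and each organizer keeps a common fraction $\lambda\in[0,1]$ of the goods before the rest is shared equally. For every such $\lambda$ and every self-confidence weight below one, we prove that a finite critical synergy factor exists under weak selection if and only if the network is not complete. In the traditional game with death--birth updating, this proves for all population sizes what Wang and Su observed on networks with at most eight players. For fixed $\lambda<1$ the threshold is at most cubic in the largest group size, and under equal sharing this order is attained. If organizers keep everything, self-confidence raises the threshold on every non-complete network. In other regimes the roles known from large lattices can reverse: greediness can hinder cooperation, and self-confidence can promote it.
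\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}\itemsep0pt
\item Extending the weak-selection threshold from lattices to connected networks
\item Proving that, with fair or greedy organizers, only complete graphs exclude cooperation
\item The worst finite threshold under equal sharing is of order $N^3$ for $N$ players
\item Solvable networks reverse the roles of greediness and self-confidence
\end{itemize}

\section{Introduction}

Network reciprocity allows costly cooperation to spread among players who copy their successful neighbors~\cite{nowak,ohtsuki}. Its standard model for groups is the spatial public goods game (PGG), in which every player organizes a game with its neighbors and also joins the games that they organize~\cite{santos}. Under weak selection, one expects cooperation to succeed when the synergy factor $r$ exceeds a critical value $r^\star$.

Two ingredients of this model have received particular attention. One is the allocation of the goods, which need not be even~\cite{gore,su18}. The other is the reluctance of players to give up their current strategy~\cite{gdb,inertia}. Wang, Zhu and Szolnoki~\cite{wzs} combined them by giving the organizer a share $w_L$ of the goods and the learner a self-weight $w_R$. With the identity-by-descent method~\cite{allen14,su19}, they calculated $r^\star$ on square lattices and concluded that greediness lowers it, while self-confidence raises it. Their calculation relies on all vertices being equivalent.

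Without such symmetry, weak selection is described by coalescence times~\cite{chen,allen17,mcavoy}. This theory has recently been applied to PGGs~\cite{wangsu,sheng}; see Ref.~\cite{review} for a review. In particular, Wang and Su~\cite{wangsu} expressed the threshold of the traditional PGG on any network as a ratio of two linear combinations of coalescence times. Such a formula does not tell us whether cooperation can succeed at all, because its denominator contains terms of both signs. The difficulty is real. Among the 12,111 connected networks with three to eight vertices, they found that more than half cannot support cooperation in the donation game under death--birth updating. In the PGG, by contrast, only the complete graphs failed. We are not aware of a proof that this remains true for larger networks.

This work gives such a proof for averaged payoffs, for every level of self-confidence and every level of greediness from equal sharing to monopolization. We also bound the threshold and examine which conclusions of Ref.~\cite{wzs} survive on general networks. The weak-selection expansion that we start from is standard. The new part consists of inequalities for coalescence times that hold on all graphs.

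Section~\ref{sec:model} defines the model, and Section~\ref{sec:theory} presents the results. Section~\ref{sec:ex} works out three examples that mark their limits, and Section~\ref{sec:concl} concludes. The inequalities are proved in the appendices.

\section{Model}\label{sec:model}

The population occupies a finite, simple, connected, undirected graph with $N\ge3$ vertices and $m$ edges. We write $i\sim j$ for neighbors. Agent $i$ has $k_i$ neighbors and organizes the group $\Omega_i$ formed by itself and these neighbors, of size $G_i=k_i+1$. The largest group size is $G_{\max}$. We use the operators
\[
(Pf)_i=\frac1{k_i}\sum_{j\sim i}f_j,\qquad (Qf)_i=\frac1{G_i}\sum_{j\in\Omega_i}f_j,\qquad \Delta=I-P,
\]
and the abbreviations $\beta_i=k_i/G_i$ and $\nu_i=k_i/(2m)$. The indicator of vertex $i$ is $e_i$.

A cooperator ($s_i=1$) pays $c>0$ into each of its groups, and a defector ($s_i=0$) pays nothing. Each pool is multiplied by $r$. When groups differ in size, greediness has to be measured against the fair share of each group. We therefore let the organizer keep a fraction $\lambda$ of the goods and divide the rest equally among all members, itself included. The total share of organizer $i$ is
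\[
w_{L,i}=\lambda+\frac{1-\lambda}{G_i}.
\]
Thus $\lambda=0$ is the traditional PGG and $\lambda=1$ is monopolization. On a regular graph of degree $k$, the range $-1/k\le\lambda\le1$ is exactly the range $0\le w_L\le1$ of Ref.~\cite{wzs}; negative $\lambda$ describes generous organizers. Averaging over the $G_i$ groups of each agent gives the payoff vector
\begin{equation}\label{eq:payoff}
\pi=c\left\{r\left[\lambda Q+(1-\lambda)Q^2\right]s-s\right\}.
\end{equation}

Fitness is $F_i=\exp(\delta\pi_i)$. Strategies follow the generalized death--birth rule~\cite{gdb,wzs}: a uniformly chosen agent $i$ adopts the strategy of $j\in\Omega_i$ with probability proportional to $W_{ij}F_j$, where
\[
W=w_RI+(1-w_R)P,\qquad 0\le w_R<1.
\]
The traditional death--birth rule is $w_R=0$.

Initially, $N_C$ cooperators are placed uniformly at random, with $0<N_C<N$. Let $\rho_C$ be the probability that they take over. For a fixed network and fixed parameters, cooperation is \emph{favored} if $\rho_C>N_C/N$ for all sufficiently small $\delta>0$, and \emph{disfavored} if $\rho_C<N_C/N$ for all such $\delta$.

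\section{Theoretical analysis}\label{sec:theory}

Section~\ref{sec:cond} derives the condition for cooperation to be favored. Section~\ref{sec:exist} shows that this condition can be met, and Section~\ref{sec:conflict} turns to the effects of the two weights.

\subsection{The success condition on a general network}\label{sec:cond}

A \emph{wedge} $(y,x,z)$ consists of a center $x$ and an unordered pair of distinct neighbors $y,z$ of $x$, called its ends. Define two positive semidefinite forms,
\begin{align*}
\cE(f,g)&=\sum_xk_xf_x(\Delta g)_x=\sum_{\text{edges }xy}(f_x-f_y)(g_x-g_y),\\
\cV(f,g)&=\cE(f,(I+P)g)=\sum_{\text{wedges }(y,x,z)}\frac{(f_y-f_z)(g_y-g_z)}{k_x},
\end{align*}
and write $\cE(f)=\cE(f,f)$ and $\cV(f)=\cV(f,f)$. The operator $P$ is symmetric for both forms. The operator $Q$ is symmetric for $\cE$, because
\begin{equation}\label{eq:Qsym}
\cE(f,Qg)=\cE(f,g)-\sum_x\frac{k_x^2}{G_x}(\Delta f)_x(\Delta g)_x .
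\end{equation}
On irregular graphs, $P$ and $Q$ generally do not commute.

Following Allen et al.~\cite{allen17}, let $\tau_{ij}$ be the mean number of steps until two walkers started at $i$ and $j$ meet, when a randomly chosen one of them moves at each step. Let $\tau_i$ be the remeeting time. Then $\tau_{ii}=0$ and
\begin{equation}\label{eq:tau}
\tau_{ij}=1+\frac12\sum_\ell(P_{i\ell}\tau_{\ell j}+P_{j\ell}\tau_{i\ell})\quad(i\ne j),\qquad
\tau_i=1+\sum_jP_{ij}\tau_{ij},\qquad \sum_i\nu_i^2\tau_i=1.
\end{equation}
The last identity follows from the first two by summing with weights $\nu_i\nu_j$.

Call a quadratic form $\cB(s)$ \emph{invariant} if it is unchanged when a constant is added to $s$. The forms $(s_i-s_j)^2$ are a basis of the invariant forms. Hence $\langle(s_i-s_j)^2\rangle=\tau_{ij}$ defines a linear functional $\langle\cdot\rangle$ on them. For $n=0,1,2$, put
\begin{equation}\label{eq:Ups}
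\cE_n=\langle\cE(s,Q^ns)\rangle,\qquad \cV_n=\langle\cV(s,Q^ns)\rangle,\qquad \Upsilon_n=2w_R\cE_n+(1-w_R)\cV_n .
\end{equation}
Since $N\ge3$, there is a wedge, so $\cE_0$, $\cV_0$ and $\Upsilon_0$ are positive.

We now apply the usual weak-selection argument~\cite{chen,allen17,mcavoy}. Let each agent update at rate $1/(1-w_R)$ in continuous time, which does not change $\rho_C$. Since $I-W^2=(1-w_R)\Delta[2w_RI+(1-w_R)(I+P)]$, the drift of $\sum_ik_is_i$ is
\[
\frac{\delta}{1-w_R}\sum_ik_is_i\big((I-W^2)\pi\big)_i+\mathcal O(\delta^2)
=\delta\big[2w_R\cE(s,\pi)+(1-w_R)\cV(s,\pi)\big]+\mathcal O(\delta^2).
\]
Its expected integral up to absorption is $2m(\rho_C-N_C/N)$. The mean times spent in the finitely many transient states are smooth in $\delta$, so to first order we may use the process with $\delta=0$, which is the voter model. There, $s_i\ne s_j$ exactly when the ancestral walks of $i$ and $j$ have not met and lead to different initial strategies. The time integral of the probability of this event is $\tau_{ij}N_C(N-N_C)/[N(N-1)]$. With Eq.~\eqref{eq:payoff}, we obtain
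\begin{equation}\label{eq:rho}
\rho_C=\frac{N_C}N+\delta c\,\frac{N_C(N-N_C)}{2mN(N-1)}\Big\{r\big[\lambda\Upsilon_1+(1-\lambda)\Upsilon_2\big]-\Upsilon_0\Big\}+\mathcal O(\delta^2).
\end{equation}
Provided that the coefficient of $r$ is positive, the critical synergy factor is
\begin{equation}\label{eq:rstar}
r^\star=\frac{\Upsilon_0}{\lambda\Upsilon_1+(1-\lambda)\Upsilon_2}.
\end{equation}

To study this coefficient, we split it into contributions of single vertices. The following lemma is a form of the classical integral solution of a Lyapunov equation.

\begin{lemma}\label{lem:source}
Let $h^v(t)=\mathrm e^{-t\Delta}e_v$. Every invariant quadratic form satisfies
\[
\langle\cB\rangle=\sum_v\tau_v\int_0^\infty\cB(h^v(t))\dt .
\]
\end{lemma}

\begin{proof}
Let $\cB'(s)$ be the derivative of $\cB(\mathrm e^{-t\Delta}s)$ at $t=0$. For $\cB=(s_i-s_j)^2$, the identity $2(s_i-s_j)(s_\ell-s_i)=(s_\ell-s_j)^2-(s_i-s_j)^2-(s_\ell-s_i)^2$ and Eq.~\eqref{eq:tau} give $\langle\cB'\rangle=-\tau_i-\tau_j$. By linearity, $\langle\cB'\rangle=-\sum_v\tau_v\cB(e_v)$ for every invariant form. Apply this to the form $\int_0^\infty\cB(\mathrm e^{-t\Delta}s)\dt$, whose derivative is $-\cB$. The integral converges because $\mathrm e^{-t\Delta}s$ tends exponentially to a constant vector.
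\end{proof}

In particular, $\langle\cdot\rangle$ preserves inequalities between invariant forms. Diagonalizing $P$ in the lemma recovers a relation of Ref.~\cite{allen17},
\begin{equation}\label{eq:return}
\langle\cE(s,P^ns)\rangle=\frac12\sum_vk_v\tau_v\big[(P^n)_{vv}-\nu_v\big].
\end{equation}
For $n=0,1$, it gives
\begin{equation}\label{eq:zero}
\cE_0=\frac12\sum_vk_v\tau_v-m,\qquad \cV_0=\cE_0-m .
\end{equation}

On a regular graph with $G=k+1$, we have $\lambda Q+(1-\lambda)Q^2=[w_LI+(1-w_L)P](I+kP)/G$ and $\sum_v\tau_v=N^2$. The right side of Eq.~\eqref{eq:return} is then $\frac12kN(Np^{(n)}-1)$, where $p^{(n)}=N^{-2}\sum_v\tau_v(P^n)_{vv}$. As $p^{(0)}=1$, $p^{(1)}=0$ and $p^{(2)}=1/k$, Eq.~\eqref{eq:rstar} becomes
\begin{equation}\label{eq:regular}
r^\star=\frac{(N-2+Nw_R)kG}{Nk^2(1-w_L)(1-w_R)p^{(3)}+N(k-1)(w_L+w_R-w_Lw_R)+(N-2k)G}.
\end{equation}
On a square lattice this is the main result of Ref.~\cite{wzs}. It therefore extends to every regular graph once the three-step return probabilities are weighted by remeeting times.

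\subsection{The existence of a critical synergy factor}\label{sec:exist}

The denominator of Eq.~\eqref{eq:rstar} is a convex combination of $2\cE_2$, $\cV_2$, $2\cE_1$ and $\cV_1$, one for each corner of the $w_R$--$\lambda$ square. Only the first has an evident sign, because $\cE_2=\langle\cE(Qs)\rangle$. The next two propositions control the others. They are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\begin{proposition}[Equal sharing]\label{prop:A}
On every connected graph with $N\ge3$,
\[
2\cE_2\ge\cV_2\ge\frac1{120}\sum_v\tau_v\cV(Qe_v).
\]
\end{proposition}

\begin{proposition}[Monopolization]\label{prop:B}
On every connected non-complete graph, $\cV_1\ge\cE_1>0$. Moreover, $\sum_{v\sim x}\tau_v\le8k_x\tau_x$ for every vertex $x$.
\end{proposition}

They lead to our main result.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $0\le\lambda\le1$ and $0\le w_R<1$.
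\begin{enumerate}
\item[(a)] If the graph is not complete, then Eq.~\eqref{eq:rstar} gives $0<r^\star<\infty$. Cooperation is favored for $r>r^\star$ and disfavored for $r<r^\star$.
\item[(b)] If the graph is not complete and $\lambda<1$, then $r^\star\le2160\,G_{\max}^3/(1-\lambda)$.
\item[(c)] If the graph is complete, cooperation is disfavored for every $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $v$ \emph{universal} if $G_v=N$, and suppose first that the graph is not complete. Let $v$ be non-universal. The function $Qe_v$ is at least $1/G_{\max}$ on $\Omega_v$ and vanishes elsewhere. If a vertex $x$ has $a\ge1$ neighbors inside $\Omega_v$ and $b\ge1$ outside, the wedges centered at $x$ contribute at least
\[
\frac{ab}{a+b}\,\frac1{G_{\max}^2}\ge\frac1{2G_{\max}^2}
\]
to $\cV(Qe_v)$. At least one such $x$ exists by connectedness, and every universal vertex is one.

Let $T=\sum_v\tau_v$, and let $n$ be the number of universal vertices. If $n=0$, then $\sum_v\tau_v\cV(Qe_v)\ge T/(2G_{\max}^2)$. If $n\ge1$, then $G_{\max}=N$. Let $T'$ be the part of $T$ that comes from non-universal vertices. The last inequality of Proposition~\ref{prop:B} gives $T-T'\le8N\tau_x$ for each non-universal $x$. Averaging over these $x$ yields $T\le9NT'/(N-n)$, so
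\[
\sum_v\tau_v\cV(Qe_v)\ge\frac{nT'}{2N^2}\ge\frac{n(N-n)T}{18N^3}\ge\frac{(N-1)T}{18N^3}.
\]
By Eq.~\eqref{eq:zero}, $\Upsilon_0\le\sum_vk_v\tau_v\le(G_{\max}-1)T$. In both cases, Proposition~\ref{prop:A} therefore gives
\[
\Upsilon_2\ge\cV_2\ge\frac{\Upsilon_0}{2160\,G_{\max}^3}>0 .
\]
Proposition~\ref{prop:B} gives $\Upsilon_1>0$. Parts (a) and (b) now follow from Eqs.~\eqref{eq:rho} and~\eqref{eq:rstar}.

On a complete graph, $Qs$ is constant. Then $\Upsilon_1=\Upsilon_2=0<\Upsilon_0$, which proves (c).
\end{proof}

The case $\lambda=w_R=0$ establishes the observation of Wang and Su~\cite{wangsu} for death--birth updating and all $N$. Under their pairwise comparison rule, the drift is proportional to $\cE(s,\pi)$ to first order, and the neutral process is again the voter model. The threshold is then the limit $w_R\to1$ of Eq.~\eqref{eq:rstar}, and the same proof applies.

\subsection{The roles of self-confidence and self-allocation}\label{sec:conflict}

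Proposition~\ref{prop:B} also compares the two ends of the self-confidence range. It shows that one conclusion of Ref.~\cite{wzs} needs no symmetry when organizers keep all the goods.

\begin{theorem}\label{thm:mono}
On every connected non-complete graph, the critical synergy factor at $\lambda=1$ is strictly increasing in $w_R\in[0,1)$.
\end{theorem}

\begin{proof}
By Eqs.~\eqref{eq:Ups} and~\eqref{eq:rstar}, $\partial r^\star/\partial w_R=2(\cE_0\cV_1-\cV_0\cE_1)/\Upsilon_1^2$. This is positive because $\cE_0>\cV_0>0$ and $\cV_1\ge\cE_1>0$.
\end{proof}

Greediness, in turn, lowers $r^\star$ if $\Upsilon_1>\Upsilon_2$ and raises it if $\Upsilon_1<\Upsilon_2$. The next section shows that both cases occur, and that Theorem~\ref{thm:mono} cannot be extended to any $\lambda\in[0,1/2)$.

\section{Analytical examples}\label{sec:ex}

\paragraph{Greediness can hinder cooperation.}
Consider a star with $n\ge2$ leaves, and put $a=(n-1)/(n+1)$. Eq.~\eqref{eq:tau} gives the hub--leaf coalescence time $1+2a$, so $\cE_0=n(1+2a)$. Modulo constants, there are two joint eigenspaces of $P$ and $Q$, and they are orthogonal for $\cE$. On functions supported on the leaves with sum zero, $P=0$ and $Q=1/2$. On the indicator of the hub, $P=-1$ and $Q=-a/2$. Since $\cV_0=\cE_0-n$, their contributions to $\cE_0$ are $2an$ and $n$. Hence
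\[
\Upsilon_j=2an(1+w_R)2^{-j}+2nw_R(-a/2)^j,\qquad
\Upsilon_1-\Upsilon_2=\frac{an}2\left(1-\frac{2n}{n+1}w_R\right).
\]
At $\lambda=w_R=0$ we recover the value $r^\star=4$ of Ref.~\cite{wangsu}. Greediness lowers the threshold for $w_R<(n+1)/(2n)$ and raises it for $w_R>(n+1)/(2n)$.

\paragraph{Self-confidence can promote cooperation.}
On the complete bipartite graph $K_{k,k}$ with $k\ge2$, we have $N=2k$ and $p^{(3)}=0$. Eq.~\eqref{eq:regular} reads
\[
r^\star=\frac{(k+1)(k-1+kw_R)}{(k-1)\,[w_L+(1-w_L)w_R]}.
\]
This decreases with $w_R$ exactly when $w_L<(k-1)/(2k-1)$, which holds for any fixed $\lambda\in[0,1/2)$ once $k$ is large. At $w_L=w_R=0$ the denominator vanishes and cooperation is never favored. Thus Theorem~\ref{thm:main}(a) does not extend to the whole range of generous organizers.

\paragraph{The cubic order is attained.}
Remove one edge $xy$ from the complete graph with $N\ge4$, and let $\lambda=0$. Two walkers at distinct vertices meet in the next step with probability at most $1/(N-2)$, and within two steps with probability at least $1/(N-1)$. Hence $N-2\le\tau_{ij}\le2(N-1)$ for $i\ne j$. The wedge formula gives $\cV_0\ge N(N-2)(N-3)/2$. With $\bar s$ the population mean,
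\[
\cE(Qs)=\frac{N-2}{(N-1)^2}\big[(s_x-\bar s)^2+(s_y-\bar s)^2\big].
\]
Since $(s_i-\bar s)^2\le N^{-1}\sum_j(s_i-s_j)^2$, it follows that $\cE_2\le4(N-2)/(N-1)$. For every $w_R\in[0,1)$, we conclude that
\[
r^\star\ge\frac{\cV_0}{2\cE_2}\ge\frac{N(N-1)(N-3)}{16}.
\]
Together with Theorem~\ref{thm:main}(b), this shows that under equal sharing the largest finite threshold on $N$ vertices is of order $N^3$.

\section{Conclusion}\label{sec:concl}

A network may be unable to support cooperation in the donation game, however large the benefit. We have shown that in the PGG with averaged payoffs and weak selection, this happens only on complete graphs. The conclusion holds from equal sharing to monopolization and for every self-confidence weight below one. The threshold is given by Eq.~\eqref{eq:rstar}, which contains the lattice formula of Ref.~\cite{wzs}.

The existence of the threshold is more robust than its response to the two weights. Self-confidence always raises it under monopolization, but may lower it when organizers are less greedy. On stars, sufficiently strong self-confidence turns greediness from an aid into an obstacle.

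Several questions remain. The bound in Theorem~\ref{thm:main}(b) has an unoptimized constant and gives no information at $\lambda=1$. We have not decided whether Theorem~\ref{thm:mono} holds for $1/2\le\lambda<1$. Accumulated payoffs, birth--death updating, weighted edges and individual values of $\lambda$ or $w_R$ are outside the scope of our proofs.

\appendix

\section{Equal sharing: proof of Proposition~\ref{prop:A}}\label{app:A}

All integrals in the appendices are over $0\le t<\infty$. Fix a vertex $v$, and write $k=k_v$ and $h=h^v$. Put
\[
u=Qe_v,\qquad \phi_x=\frac{u_x}{1-u_x},\qquad \psi=(3I-P)^{-1}\phi .
\]
Thus $u_x=1/G_x$ and $\phi_x=1/k_x$ on $\Omega_v$, and both vanish elsewhere. Since $(I+P)h=2h+\dot h$, and $P$ and $Q$ are symmetric for $\cE$,
\[
X_v:=\int\cV(h,Q^2h)\dt=2\int\cE(Qh)\dt-\frac12\cE(u).
\]
By Lemma~\ref{lem:source}, this already gives $\cV_2\le2\cE_2$. It remains to show $X_v\ge\cV(u)/120$.

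We use $\cE(Qh)\ge2\mathrm e^{-2t}\cE(Qh,u)-\mathrm e^{-4t}\cE(u)$ and $\int\mathrm e^{-2t}h\dt=(3I-P)^{-1}e_v$. As $\cE(u)=\cE(Qu,e_v)$, they give
\[
X_v\ge\cE\big(Qu,[4(3I-P)^{-1}-I]e_v\big)=\cV\big(Qu,(3I-P)^{-1}e_v\big).
\]
Because $Pe_v=\phi-e_v/k$, we have $(3+1/k)(3I-P)^{-1}e_v=e_v+\psi$. Since $3+1/k\le4$, it suffices to prove
\begin{equation}\label{eq:goalA}
\cV(Qu,e_v)+\cV(Qu,\psi)\ge\frac1{30}\cV(u).
\end{equation}

For a wedge $(y,x,z)$, write
\[
D=\frac{(u_y-u_z)^2}{k_x},\qquad \theta=\frac1{(1-u_y)(1-u_z)},\qquad \beta=\beta_x\ge\frac23 .
\]
Then $\cV(u)=\sum D$ and $\phi_y-\phi_z=\theta(u_y-u_z)$. A wedge is \emph{rooted} if $v$ is one of its ends, \emph{closed} if its center is $v$ and its ends are adjacent, and \emph{ordinary} otherwise. A \emph{boundary edge} $xy$ has $x\sim v$ and $y\notin\Omega_v$.

\subsection{An identity for the first term}

We have $\cV(Qu,e_v)=\cE(u,Q(I+P)e_v)=(1-\phi_v)\cE(u)+\cE(u,Q\phi)$. At each vertex $x$, Lagrange's identity gives
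\[
k_x^2(\Delta u)_x(\Delta\phi)_x=k_x\sum_{y\sim x}(u_x-u_y)(\phi_x-\phi_y)-\sum_{(y,x,z)}(u_y-u_z)(\phi_y-\phi_z).
\]
Inserting this into Eq.~\eqref{eq:Qsym}, we obtain
\[
\cV(Qu,e_v)=\sum_{\text{wedges}}\beta\theta D+\sum_{\text{edges }xy\text{ in }\Omega_v}(\phi_x\phi_y-\phi_v)(u_x-u_y)^2+\sum_{\text{boundary}}\Big(\frac{u_x\phi_x}{G_y}-\phi_vu_x^2\Big).
\]
The term of an edge $vx$ consists of $k_x-1$ copies of $-\phi_v\phi_x(u_x-u_v)^2$. Assign one copy to each rooted wedge $(v,x,y)$.

If $y\notin\Omega_v$, we combine this wedge, its copy and the boundary edge $xy$:
\[
u_xu_v\phi_v-\phi_v\phi_x(u_x-u_v)^2+\frac{u_x\phi_x}{G_y}-\phi_vu_x^2
=\phi_xu_v^2+u_x\phi_x\Big(\frac1{G_y}-u_v\Big).
\]
For a triangle $vxy$, we combine its three wedges, the edge $xy$ and the two copies:
\begin{multline*}
\sum_{\text{three wedges}}\beta\theta D+(\phi_x\phi_y-\phi_v)(u_x-u_y)^2-\phi_v\phi_x(u_x-u_v)^2-\phi_v\phi_y(u_y-u_v)^2\\
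=\phi_x(u_y-u_v)^2+\phi_y(u_x-u_v)^2+2\phi_x\phi_y(u_x-u_y)^2 .
\end{multline*}
Both identities follow by substituting $\phi=u/(1-u)$. For the second, subtract the first two terms of the right side from the left side and multiply by $(1-u_v)(1-u_x)(1-u_y)$. The result is $(u_x-u_y)^2$ times
\[
u_v(u_x+u_y)-u_v^2+u_xu_y(1-2u_v)+(u_x-u_v)(u_y-u_v)=2u_xu_y(1-u_v).
\]
Discarding the nonnegative terms $2\phi_x\phi_y(u_x-u_y)^2$ leaves
\begin{equation}\label{eq:local}
\cV(Qu,e_v)\ge\sum_{\text{rooted}}D+\sum_{\text{ordinary}}\beta\theta D+\sum_{\text{boundary}}u_x\phi_x\Big(\frac1{G_y}-u_v\Big).
\end{equation}

\subsection{A bound for the second term}

Consider functions on directed edges, with the Euclidean product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $S$ reverse edges. Let $\Pi$ be the orthogonal projection that subtracts, at each $x$, the mean over the edges $(x,y)$ leaving $x$. Put $\nabla f(x,y)=f_y-(Pf)_x$. Then
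\[
(\nabla f,\nabla g)=\cV(f,g),\qquad \Pi S\nabla f=-\nabla Pf,\qquad \Pi S\nabla\psi=\nabla\phi-3\nabla\psi .
\]
The spectrum of $(3I-P)^{-1}$ lies in $[\frac14,\frac12]$, and $P$ is symmetric for $\cV$. Hence
\begin{equation}\label{eq:spec}
\|\nabla\psi-\tfrac38\nabla\phi\|\le\tfrac18\|\nabla\phi\| .
\end{equation}

Define $A(x,y)=\beta_x\nabla u(x,y)$ and $B(x,y)=u_y(u_y-u_x)$. Let $E(x,y)=-u_x/G_y$ if $y\notin\Omega_v$, and $E(x,y)=0$ otherwise. On every directed edge,
\[
(Qu)_y=u_x+(-SA+B+E)(x,y).
\]
As $\Pi A=A$, setting $M=3A+B$ gives
\[
\cV(Qu,\psi)=(-SA+B+E,\nabla\psi)=-(A,\nabla\phi)+(\Pi M+E,\nabla\psi).
\]
We have $(E,\nabla\phi)\ge0$, because both factors are nonpositive wherever $E\ne0$. Apply Eq.~\eqref{eq:spec}, followed by $ab/8\le a^2/32+b^2/8$ and $ab/8\le a^2+b^2/256$. This yields
\[
\cV(Qu,\psi)\ge\big(\tfrac38M-A,\nabla\phi\big)-\tfrac1{32}\|\Pi M\|^2-\big(\tfrac18+\tfrac1{256}\big)\|\nabla\phi\|^2-\|E\|^2 .
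\]
Across a wedge, $M(x,y)-M(x,z)=\mu(u_y-u_z)$, where $\mu=3\beta+u_y+u_z-u_x$. Writing the first three terms as sums over wedges, we get
\begin{equation}\label{eq:nonlocal}
\cV(Qu,\psi)\ge-\sum_{\text{wedges}}CD-\sum_{\text{boundary}}\frac{u_x^2}{G_y^2},\qquad
C=\frac\theta4(\beta+u_x-u_y-u_z)+\frac18\Big(\frac\mu2-\theta\Big)^2+\frac{\theta^2}{256}.
\end{equation}
Now $\beta+u_x\le1$ and $\theta(1-u_y-u_z)\le1$. Also $\frac53\le\mu\le2+\theta$, because $u_x\le\frac13$ and $\theta\ge1+u_y+u_z$. Therefore
\[
C\le\frac14+\frac18\max\Big\{\frac12,\theta-\frac56\Big\}^2+\frac{\theta^2}{256}.
\]
The right side is convex in $\theta$. At $\theta=1,2,3$ it is less than $0.29$, $0.44$ and $0.88$, respectively.

Only wedges with $u_y\ne u_z$ matter. Since $u$ takes values in $\{0,\frac12,\frac13,\dots\}$, they have $1\le\theta\le3$. If such a wedge is rooted or closed, then either one end is outside $\Omega_v$, or both ends lie in a triangle and have degree at least two. In either case $\theta\le2$. Consequently,
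\begin{equation}\label{eq:C}
C\le\frac\theta3-\frac1{30}\le\frac{\beta\theta}2-\frac1{30}\quad\text{(ordinary)},\qquad
C\le\frac12-\frac1{30}\quad\text{(rooted or closed)}.
\end{equation}

\subsection{Balancing the two terms}

By Eqs.~\eqref{eq:local}, \eqref{eq:nonlocal} and~\eqref{eq:C}, inequality~\eqref{eq:goalA} follows from
\begin{equation}\label{eq:charge}
\frac12\sum_{\text{rooted}}D+\frac12\sum_{\text{ordinary}}\beta\theta D
\ \ge\ \frac12\sum_{\text{closed}}D+\sum_{\text{boundary}}\Big[\frac{u_x^2}{G_y^2}+u_x\phi_x\Big(u_v-\frac1{G_y}\Big)\Big].
\end{equation}
We cover each term on the right by terms on the left. Any vertex $y\ne v$ has at most $k$ neighbors in $\Omega_v$. Thus, if $v\sim x\sim y$ and $k_y>k$, the ordinary wedges $(x,y,z)$ with $z\notin\Omega_v$ satisfy
\begin{equation}\label{eq:spare}
\sum_z\beta\theta D\ge\frac{k_y-k}{G_y}\,u_x\phi_x .
\end{equation}

First take a boundary edge $xy$. The rooted wedge $(v,x,y)$ supplies $\frac12\phi_xu_v^2\ge u_x^2u_v^2$. If $k_y\le k$, this is enough, because $u_x^2(G_y^{-2}-u_v^2)\le u_x\phi_x(G_y^{-1}-u_v)$. If $k_y>k$, it covers $u_x^2/G_y^2$. The remaining term equals $u_v(k_y-k)u_x\phi_x/G_y$, which is covered by half of the sum in Eq.~\eqref{eq:spare}.

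Next take a closed wedge $(x,v,y)$ with $u_x>u_y$. If $k_y\le k$, the rooted wedge $(v,y,x)$ covers it, since $(u_x-u_v)^2/k_y\ge(u_x-u_y)^2/k$. If $k_y>k$, then $k(k_y-k)\ge k_y-1$. The sum in Eq.~\eqref{eq:spare} is then at least
\[
\frac{(1-2u_y)u_x^2}{k}\ge\frac{u_x(u_x-u_y)}{k}\ge\frac{(u_x-u_y)^2}{k}.
\]

Each wedge that we used determines the edge $xy$ that it serves. This edge is either a boundary edge or an edge between two neighbors of $v$, so no wedge is used twice. This proves Eq.~\eqref{eq:charge}, and with it Proposition~\ref{prop:A}. \qed

\section{Monopolization: proof of Proposition~\ref{prop:B}}\label{app:B}

Again fix $v$, and write $k=k_v$, $G=G_v$, $\nu=\nu_v$ and $h=h^v$. The other auxiliary symbols are local to this appendix. For every vertex $x$, define
\[
\epsilon_x=\frac1{G_x}-\frac1N\ge0,\qquad J_x=2\int\dot h_x^2\dt,\qquad K_x=2\int\sum_{y\sim x}(h_y-h_x)^2\dt,\qquad \alpha_x=k_xJ_x+K_x .
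\]
Put $J=J_v$. By Cauchy--Schwarz, $K_x\ge k_xJ_x$. Differentiating $\sum_xk_xh_x^2$ and $\cE(h)$ in time gives
\begin{equation}\label{eq:energy}
2\int\cE(h)\dt=k(1-\nu),\qquad \sum_xk_xJ_x=k .
\end{equation}
With Eq.~\eqref{eq:Qsym}, it follows that
\begin{equation}\label{eq:E1}
2\int\cE(h,Qh)\dt=\sum_x\beta_xJ_x-k\nu=\frac kN-k\nu+\sum_x\epsilon_xk_xJ_x .
\end{equation}
Let $U=\sum_{x\sim v}1/G_x$ and $\sigma_x=\nu G_x$. Since $2m=\sum_{x\sim v}G_x+\sum_{y\notin\Omega_v}k_y$, we have
\begin{equation}\label{eq:U}
U-k\nu=\sum_{x\sim v}\frac{(1-\sigma_x)^2}{G_x}+\nu^2\sum_{y\notin\Omega_v}k_y .
\end{equation}
We also use two elementary inequalities. For $a,b,p>0$, real $\sigma$, and $\hat f=\int\mathrm e^{-pt}f\dt$,
\begin{equation}\label{eq:elem}
a(1-\sigma)^2+b\sigma^2\ge\Big(\frac1a+\frac1b\Big)^{-1},\qquad 2\int f^2\dt\ge4p\hat f^2 .
\end{equation}

\subsection{Estimates at the vertex and its neighbors}

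\begin{lemma}\label{lem:J}
Let $G_x'=G_x+\frac12(G_x-G)^+$ and $\kappa_x=G_x/(G_x'-\frac14)$. Then $k(1-J)\le\sum_{x\sim v}\kappa_x/G_x$.
\end{lemma}

\begin{proof}
Take $p=1$, so that $(2I-P)\hat h=e_v$. Put $\xi=\hat h/\hat h_v$ and $R=(P\xi)_v$. Then $\hat h_v=1/(2-R)$, and $\xi_x+(\Delta\xi)_x=0$ for $x\ne v$. Multiplying the last equation by $k_x\xi_x$ and summing gives
\[
kR=\sum_{x\sim v}\xi_x=\sum_{x\sim v}G_x\xi_x^2+\sum_{y\notin\Omega_v}k_y\xi_y^2+\sum_{\text{edges }xy\text{ avoiding }v}(\xi_x-\xi_y)^2\ge\sum_{x\sim v}G_x'\xi_x^2 .
\]
Here we used $\xi_y^2+(\xi_x-\xi_y)^2\ge\xi_x^2/2$ on the edges from $x$ to the outside of $\Omega_v$, of which there are at least $(G_x-G)^+$. By Cauchy--Schwarz, $R\le k^{-1}\sum_{x\sim v}1/G_x'$. By Eq.~\eqref{eq:elem}, $J\ge4(1-\hat h_v)^2$, so
\[
1-J\le\frac{R(4-3R)}{(2-R)^2}\le\frac{4R}{4-R}.
\]
The last function is increasing and convex, and Jensen's inequality completes the proof.
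\end{proof}

\begin{lemma}\label{lem:alpha}
Let $x\sim v$. Put $\omega_x=\frac5{21}$ if $k_x=1$, and $\omega_x=\frac3{11}$ otherwise. Then
\[
\alpha_x\ge\frac12,\qquad \alpha_x-1+2k_x\nu^2\ge-\omega_x(1-\sigma_x)^2 .
\]
\end{lemma}

\begin{proof}
Let $d=h_v-h_x$ and $b=\dot h_x$. Since $h_v(t)\ge\mathrm e^{-t}$, we have $p\hat d+\hat b=p\hat h_v\ge p/(1+p)$. Moreover,
\[
pd+b=\frac{p+1}2\,b+\Big(p-\frac{p-1}{2k_x}\Big)d-\frac{p-1}{2k_x}\sum_{y\sim x,\ y\ne v}(h_y-h_x).
\]
Cauchy--Schwarz and Eq.~\eqref{eq:elem} give
\[
\alpha_x\ge\frac{4p^3}{(1+p)^2}\Big(p^2+\frac{2-(p-1)^2}{2k_x}\Big)^{-1}=:1-\eta .
\]
At $p=1$ this reads $\alpha_x\ge k_x/G_x\ge\frac12$. For the second claim, note that $2k_x\nu^2=2k_x\sigma_x^2/G_x^2$. By Eq.~\eqref{eq:elem}, it suffices to find $p$ with $1/\eta-G_x^2/(2k_x)\ge1/\omega_x$. Table~\ref{tab:p} lists such choices.
\end{proof}

\begin{table}[ht]
\centering
\caption{Choices of $p$ in Lemma~\ref{lem:alpha}. The last row must be at least $21/5$ for $k_x=1$ and at least $11/3$ otherwise.}\label{tab:p}
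\smallskip
\begin{tabular}{lcccccccc}
\toprule
$k_x$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & $\ge8$\\
\midrule
$p$ & 3 & 2 & 2 & 2 & 2 & $3/2$ & $3/2$ & 1\\
Lower bound on $1/\eta-G_x^2/(2k_x)$ & 4.4 & 3.8 & 4.1 & 4.1 & 3.9 & 6.0 & 6.4 & $(k_x^2-1)/(2k_x)$\\
\bottomrule
\end{tabular}
\end{table}

We need one more auxiliary function. Suppose $G<N$, and put $q=G/N$, so that $\epsilon_v=(1-q)/G$. Let $\mu_x=N(G+1)/(GG_x)$. Then
\begin{equation}\label{eq:mu}
\sum_{x\sim v}\frac{\mu_x\sigma_x^2}{G_x}=\nu^2\,\frac{N(G^2-1)}G\le\nu^2(GN-1).
\end{equation}
Also $1/\kappa_x-1/\mu_x=H(G_x)$, where
\[
H(g)=1-\frac1{4g}+\frac{(g-G)^+}{2g}-\frac{gq}{G+1}.
\]
This function is concave on $[G,N]$. Using $g/(g+1)<1-1/(4g)$ and $N\ge G+1$, we find
\begin{equation}\label{eq:H}
H(g)>\Big(1-\frac1{4g}\Big)(1-q)\quad(2\le g\le G),\qquad H(N)\ge\frac{1-q}2+\frac3{4(G+1)} .
\end{equation}
In particular, $H(g)\ge(1-q)/2\ge\epsilon_v$ for all $2\le g\le N$.

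\subsection{Proof that $\cV_1\ge\cE_1$}

By Lemma~\ref{lem:source}, it suffices to show $\int\cE(Ph,Qh)\dt\ge0$ for every $v$. We have $Ph=h+\dot h$ and $\cE(e_v,Qe_v)=\beta_v-U$. Keeping only $x=v$ in the last sum of Eq.~\eqref{eq:E1}, we get
\[
2\int\cE(Ph,Qh)\dt=2\int\cE(h,Qh)\dt-\beta_v+U\ge U-k\nu-k\epsilon_v(1-J).
\]
If $G=N$, then $\epsilon_v=0$ and Eq.~\eqref{eq:U} proves the claim. Otherwise, use $\sum_{y\notin\Omega_v}k_y\ge N-G=\epsilon_vGN$. By Eqs.~\eqref{eq:U} and~\eqref{eq:mu} and Lemma~\ref{lem:J}, the right side is at least
\[
\sum_{x\sim v}\frac1{G_x}\Big[(1-\sigma_x)^2+\epsilon_v(\mu_x\sigma_x^2-\kappa_x)\Big].
\]
Each bracket is nonnegative by Eq.~\eqref{eq:elem}, because $H(G_x)\ge\epsilon_v$.

\subsection{Proof that $\cE_1>0$}

The contribution~\eqref{eq:E1} of a single vertex can be negative, as it is at the hub of a star. We therefore move contributions between vertices. Showing the dependence of $K_x$ on $v$, Eq.~\eqref{eq:tau} and Lemma~\ref{lem:source} give
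\begin{equation}\label{eq:self}
2k_x\tau_x=\sum_v\tau_v\big(K_x^v+2k_x\nu_v^2\big).
\end{equation}
For $v\sim x$ we have $K_x\ge\alpha_x/2\ge\frac14$. This proves the inequality $\sum_{v\sim x}\tau_v\le8k_x\tau_x$ of the proposition.

Multiply Eq.~\eqref{eq:self} by $\epsilon_x$, sum over $x$, and combine the result with Eq.~\eqref{eq:E1}. We obtain $2\cE_1=\sum_v\tau_v\Phi_v$, where
\[
\Phi_v=\frac kN-k\nu+\sum_x\epsilon_x(\alpha_x+2k_x\nu^2)-2k\epsilon_v .
\]
We show that $\Phi_v\ge0$ for every $v$, with strict inequality when $G<N$. Since $\alpha_v\ge2kJ$,
\begin{equation}\label{eq:Phi}
\Phi_v\ge\frac kN-k\nu+\sum_{x\sim v}\epsilon_x\alpha_x-2k\epsilon_v(1-J)+2\nu^2\sum_yk_y\epsilon_y .
\end{equation}
Substitute $k/N=U-\sum_{x\sim v}\epsilon_x$, and apply Eq.~\eqref{eq:U} and Lemma~\ref{lem:alpha}. With $a_x=1-\omega_x(1-G_x/N)>0$, this gives
\begin{equation}\label{eq:Phi2}
\Phi_v\ge\sum_{x\sim v}\frac{a_x(1-\sigma_x)^2}{G_x}+\nu^2\Big[2k\epsilon_v+\sum_{y\notin\Omega_v}k_y(1+2\epsilon_y)\Big]-2k\epsilon_v(1-J).
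\end{equation}

\paragraph{Case $G=N$.} Here $\epsilon_v=0$, so Eq.~\eqref{eq:Phi2} gives $\Phi_v\ge0$.

\paragraph{Case $3\le G<N$.} Every vertex satisfies $k_y(1+2\epsilon_y)\ge2-2/N$, with equality at leaves. The bracket in Eq.~\eqref{eq:Phi2} is therefore at least $2\epsilon_v(GN-1)$. By Eq.~\eqref{eq:mu} and Lemma~\ref{lem:J},
\[
\Phi_v\ge\sum_{x\sim v}\frac1{G_x}\Big[a_x(1-\sigma_x)^2+2\epsilon_v(\mu_x\sigma_x^2-\kappa_x)\Big].
\]
By Eq.~\eqref{eq:elem}, each bracket is positive provided that, at $g=G_x$,
\begin{equation}\label{eq:need}
H(g)>\frac{2(1-q)/G}{1-\omega_x(1-g/N)} .
\end{equation}
For $g\le G$, this follows from Eq.~\eqref{eq:H} and $(1-\omega_x)(1-\frac1{4g})\ge\frac23\ge\frac2G$. Indeed, the product is $\frac{16}{21}\cdot\frac78=\frac23$ for $g=2$, and at least $\frac8{11}\cdot\frac{11}{12}=\frac23$ for $g\ge3$.

For $G\le g\le N$, we have $\omega_x=\frac3{11}$. The left side of Eq.~\eqref{eq:need} is concave in $g$ and the right side is convex, so only the endpoints need checking. The endpoint $g=G$ was just treated. At $g=N$, use Eq.~\eqref{eq:H} and $\frac12+\frac3{4(G+1)}>\frac2G$, which holds for $G\ge3$. Hence $\Phi_v>0$.

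\paragraph{Case $G=2$.} Now $v$ is a leaf. Let $x$ be its neighbor, so that $G_x\ge3$. Put $d=h_v-h_x=-\dot h_v$, $b=\dot h_x$ and $D=1-J$. From $\dot d=-d-b$ we get $D=2\int db\dt$, so $D^2\le JJ_x$. Eq.~\eqref{eq:energy} gives $k_xJ_x\le D$, and hence $0\le k_xD\le J$. It follows that
\[
\alpha_x\ge J+\frac{k_xD^2}J=G_xD+\frac{(J-D)(J-k_xD)}J\ge G_xD .
\]
Lemma~\ref{lem:J} gives $D\le4/(6G_x-5)$. Therefore
\[
\epsilon_x\alpha_x-2\epsilon_vD\ge-\frac{(G_x-2)D}N\ge-\frac{4(N-2)}{N(6N-5)} .
\]
Also $2\sum_yk_y\epsilon_y=2\sum_y\beta_y-2/(N\nu)\ge N+\frac13-2/(N\nu)$. Insert both bounds into Eq.~\eqref{eq:Phi} and minimize over $\nu$:
\[
\Phi_v\ge\frac{2N+3}{N(6N-5)}-\Big(1+\frac2N\Big)\nu+\Big(N+\frac13\Big)\nu^2\ge\frac{6N^3-13N^2+60}{4N^2(3N+1)(6N-5)}>0 .
\]

A non-complete graph has a vertex with $G<N$. Thus $\cE_1>0$, which completes the proof of Proposition~\ref{prop:B}. \qed

\end{document}
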